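# On the Number of Claims Needed to Capture Rule Refinement in Normal Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rule refinement updates a logic program by enlarging the bodies of its rules. Buraglio, Dvořák and Woltran showed that, without positive body atoms, it corresponds to adding attacks to a well-formed claim-augmented argumentation framework with one argument per rule and one claim per atom. We study the cost of extending this correspondence to normal programs with $n$ atoms and at most $k$ rules per head. We consider translations that preserve answer sets up to hidden claims and turn updates into unions. Every such translation with $N$ arguments and $C$ claims satisfies $NC=\Omega(kn^3)$. Hence $O(kn)$ arguments force $\Omega(n^2)$ claims, which is tight for $k\ge n^2$.

Our main result concerns translations in which refining a rule adds attacks but no arguments. Let $k$ be polynomial in $n$, and allow $N$ arguments, where $N$ lies between a sufficiently large polynomial and $2^{n^{1/2-\varepsilon}}$. Then the least number of claims is $\Theta(n^{3/2}\sqrt{\log n}/\log N)$. For polynomial size this is $\Theta(n^{3/2}/\sqrt{\log n})$. The lower bound uses only negation-free programs with one rule per head.

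**Keywords:** Rule Refinement · Abstract Argumentation · Logic Programming · Lower Bounds

## 1 Introduction

Translations between nonmonotonic formalisms allow results about one of them to be used in another. For a knowledge base that never changes, a translation only has to preserve solutions. If the knowledge base is updated, the translation should also respect updates. This is what is needed to transfer results on strong equivalence, which compares knowledge bases under all future updates [14, 15].

Logic programs (LPs) and argumentation frameworks (AFs) are connected by many static translations [4, 5, 13]. Buraglio, Dvořák and Woltran [3] recently gave a dynamic one. Their update operator, *rule refinement*, merges the bodies of rules that carry the same identifier. They treat atomic programs, whose bodies contain only negative literals, and map them to well-formed claim-augmented frameworks (CAFs). Rules become arguments, atoms become claims, and refinements become new attacks. They leave open the extension to normal programs, and expect it to involve some notion of support.

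Positive body atoms cause the following difficulty.

**Example 1.** An editor accepts two reports, $P=\{a\gets.,\ b\gets.\}$. One fact-checker finds that the first report relies on the second, and refines its rule to $a\gets b$. Another finds that the second relies on the first, and refines its rule to $b\gets a$. After either update alone the answer set is still $\{a,b\}$. After both it is $\emptyset$.

One may try to simulate positive atoms by complements, using the attacks $(a,\bar a)$ and $(b,\bar b)$. The two updates then add $(\bar b,a)$ and $(\bar a,b)$. However, $\{a,b\}$ remains stable when both attacks are present. A correct framework for $P$ has to anticipate both orders in which the reports might be derived.

In this work, we measure how large a framework must be to anticipate all orders on $n$ atoms. We allow arbitrary hidden claims, and require that answer sets be preserved and that updates become unions. We first show that the numbers of arguments and claims cannot both stay linear. Keeping $O(1)$ arguments per rule identifier costs $\Omega(n^2)$ claims, and Dung-style AFs need $\Omega(n^{3/2})$ arguments.

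We then ask how many claims can be saved by using more arguments, if refinements must still be expressed by attacks alone. For polynomially many rules, the optimum at polynomial size is $\Theta(n^{3/2}/\sqrt{\log n})$ claims. We determine the trade-off within a constant factor for up to $2^{n^{1/2-\varepsilon}}$ arguments. In particular, the linear number of claims in [3] can only be kept with $2^{\Omega(\sqrt n)}$ arguments. The restriction to attacks is essential: if a refinement may add arguments, then $O(n\log n)$ claims suffice at polynomial size. Proofs are in Appendix A.

## 2 Preliminaries

Logarithms are binary and $[n]=\{1,\dots,n\}$. We fix the set of atoms $U=[n]$, with $n\ge2$.

*Logic Programming.* A normal rule $r$ has an identifier, a head atom, positive body atoms $pos(r)$ and negated body atoms $neg(r)$. It is *atomic* if $pos(r)=\emptyset$. Its body is true in a set $S$ if $pos(r)\subseteq S$ and $neg(r)\cap S=\emptyset$. A *supported model* of $P$ is a set $S$ that consists of exactly the heads of the rules whose bodies are true in $S$.

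We use the standard characterization of answer sets [8, 9]. We have $S\in AS(P)$ iff $S$ is a supported model and the atoms can be linearly ordered so that each $a\in S$ has a rule whose body is true in $S$ and whose positive atoms precede $a$. For atomic programs, answer sets and supported models coincide.

For $k\ge1$, let $\mathcal N_{n,k}$ be the class of normal programs over $U$ whose rules have distinct identifiers in $U\times[k]$, where rule $(a,i)$ has head $a$. Thus $\mathcal N_{n,1}$ is the normal counterpart of the h-unique programs of [3].

*Abstract Argumentation.* We use well-formed CAFs [7] in the presentation of [3]. Such a CAF is a triple $\mathcal F=(A,R,\gamma)$. Here $A$ is a finite set of arguments, $\gamma$ assigns a claim to each argument, and $R$ is a set of attacks $(c,y)$ from claims $c$ to arguments $y\in A$. A set $X$ of claims is *stable*, written $X\in stb(\mathcal F)$, iff
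$$X=\{\gamma(y)\mid y\in A\text{ and no }c\in X\text{ attacks }y\}.$$
The union $\mathcal F\cup\mathcal G$ unites arguments and attacks, and a shared argument keeps its claim from $\mathcal F$. Dung-style AFs are the case in which $\gamma$ is the identity.

*Rule Refinement.* The update $P\sqcup Q$ has the identifiers of both programs. If an identifier occurs in both, its rule has the head from $P$ and the union of the two bodies. This is the identifier-based update of [3], applied also to normal rules. It is commutative on $\mathcal N_{n,k}$. We say that $P$ *absorbs* $Q$ if $P\sqcup Q=P$.

For an atomic program $P$, the CAF $\mathcal F_P$ has one argument for each identifier. Its claim is the head of the rule, and it is attacked by the negated body atoms.

**Proposition 1 ([3, 13]).** *For atomic programs $P$ and $Q$, we have $stb(\mathcal F_P)=AS(P)$ and $\mathcal F_{P\sqcup Q}=\mathcal F_P\cup\mathcal F_Q$.*

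These two identities are the basis of [3, Theorem 3], which matches strong equivalence under rule refinement with strong equivalence of well-formed CAFs.

## 3 From Normal Programs to Well-Formed CAFs

In this section we define what it means to extend Proposition 1 to normal programs, and give a bound that applies to every such extension.

### 3.1 Translations

**Definition 1.** A *translation* of $\mathcal N_{n,k}$ is a map $\tau$ into well-formed CAFs such that, for all $P,Q\in\mathcal N_{n,k}$:

1. $\{X\cap U\mid X\in stb(\tau(P))\}=AS(P)$;
2. $\tau(P\sqcup Q)=\tau(P)\cup\tau(Q)$.

It is *local* if programs with the same identifiers are mapped to CAFs with the same arguments.

Under a local translation, an update that only refines existing rules only adds attacks. The map $P\mapsto\mathcal F_P$ has this property on atomic programs. We do not restrict the time needed to compute $\tau$, and several stable sets may represent the same answer set.

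Conditions 1 and 2 imply that $P$ and $Q$ have the same answer sets under every update $R\in\mathcal N_{n,k}$ iff the stable sets of $\tau(P)$ and $\tau(Q)$ agree on $U$ under every update $\tau(R)$. Nothing is required for other CAF updates. Our lower bounds therefore also hold under any stronger demand on the preservation of strong equivalence.

We write $N$ for the number of arguments that occur in the images of $\tau$, and $C$ for the number of claims labelling them. Both numbers are attained in a single image, since the program with all identifiers and all body literals absorbs every other. By commutativity, an argument has the same claim in all images. Since $U$ is an answer set of some program, we get $n\le C\le N$.

### 3.2 Arguments versus Claims

A stable set may accept very many arguments. To keep it stable, it suffices to protect one argument per claim.

**Definition 2.** Let $U\in AS(P)$. A *witness* for $P$ is a pair $(X,Y)$ such that $U\subseteq X\in stb(\tau(P))$ and $Y$ consists of one argument of $\tau(P)$ for each $c\in X$, having claim $c$ and not attacked by $X$.

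Witnesses exist by condition 1, and they satisfy $|Y|\le C$.

**Lemma 1.** *Let $(X,Y)$ be a witness for $P$, and let $Q\in\mathcal N_{n,k}$.*

1. *If $P$ absorbs $Q$, then $\tau(Q)$ has no argument outside $\tau(P)$ and no attack in $X\times Y$.*
2. *If $U\notin AS(P\sqcup Q)$, then $\tau(Q)$ has an argument outside $\tau(P)$ or an attack in $X\times Y$.*

Counting the arguments and attacks supplied by the second item gives the first lower bound.

**Theorem 1.** *Every translation of $\mathcal N_{n,k}$ satisfies $NC\ge kn^3/41$.*

The next two translations are adaptations of familiar order encodings [1, 10].

**Proposition 2.** *The class $\mathcal N_{n,k}$ has*

1. *a local translation with $N\le 2kn+O(n^3)$ and $C=O(n^2)$;*
2. *a non-local translation with $N=O(kn^4)$ and $C=O(n\log(nk))$.*

**Corollary 1.** *Every translation of $\mathcal N_{n,k}$ with $O(kn)$ arguments has $\Omega(n^2)$ claims, and this is tight for $k\ge n^2$. Every translation of $\mathcal N_{n,1}$ into Dung-style AFs has at least $n^{3/2}/7$ arguments.*

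For the second statement, note that $C=N$ in a Dung-style AF.

## 4 Refinement by Attacks Requires Many Claims

Theorem 1 says nothing about claims once $N\ge kn^2$. We now show that for local translations almost $n^{3/2}$ claims remain necessary at every polynomial size.

Fix a local translation $\tau$. For $D\subseteq U\times U$, let $P_D$ consist of the rules
$$(b,1):\ b\gets\{a\mid(a,b)\in D\}\qquad(b\in U).$$
These programs are negation-free and have the same identifiers. Moreover, $U\in AS(P_D)$ iff $D$ is acyclic.

**Definition 3.** For a claim $c$ and an argument $y$, let
$$G(c,y)=\{(a,b)\mid a\ne b\text{ and }(c,y)\text{ is an attack of }\tau(P_{\{(b,a)\}})\}.$$
We extend $G$ to sets of claims and sets of arguments by taking unions. We call $a$ the *source* and $b$ the *target* of the pair $(a,b)$.

Thus $(a,b)\in G(c,y)$ means that the refinement $a\gets b$ brings the attack $(c,y)$. A witness containing $c$ and $y$ is then committed to deriving $a$ before $b$.

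**Lemma 2.** *If $\prec$ is a strict linear order on $U$ and $(X,Y)$ is a witness for $P_\prec$, then $G(X,Y)={\prec}$.*

The at most $C$ arguments in $Y$ must therefore account for all comparisons. We show that, for a suitable order, each of them accounts for only a few comparisons between nearby atoms. Put
$$L=\lceil\log N\rceil,\qquad q=2^{23}\lceil C/n\rceil,\qquad w=\lceil 2L/\log q\rceil+1.$$
A colouring $\chi:U\to[q]$ defines an order $\prec_\chi$, which sorts atoms by colour and breaks ties by their natural order. Fix a witness $(X_\chi,Y_\chi)$ for each $P_{\prec_\chi}$. A pair $(a,b)$ is *flat* if $a\prec_\chi b$ and $\chi(a)=\chi(b)$.

**Lemma 3.** *Suppose $L\le\lceil n/8\rceil$. There are a colouring $\chi$ and a set $V'\subseteq U$ with $|V'|\ge n/2$ such that, for each $y\in Y_\chi$, the set $G(X_\chi,y)$ contains at most $4wL$ flat pairs inside $V'$.*

The proof uses two compression arguments. The first limits each argument to fewer than $2L$ endpoints of flat pairs, which already gives $CL=\Omega(n^{3/2})$. The second excludes large matchings within one colour, and gives the exact logarithmic factor.

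**Theorem 2.** *Every local translation of $\mathcal N_{n,k}$ satisfies*
$$C\,\lceil\log N\rceil\ \ge\ 2^{-16}\,n^{3/2}\sqrt{\log(2C/n)}.$$
*In particular, $C=O(n)$ implies $N=2^{\Omega(\sqrt n)}$.*

## 5 A Matching Local Translation

We now show that the exponent and the logarithmic factors in Theorem 2 are the right ones.

The translation guesses an order of the atoms and divides its positions into blocks. Claims of the form "$b$ lies in block $\beta$" detect dependencies on later blocks. Inside a block, one argument checks $d$ atoms against about $d\log n$ others. With $n^{O(d)}$ arguments available, it can name the $d$ atoms but not the others. It selects the others through a set from the following family, which is built from universal sets [12].

**Lemma 4.** *For every integer $t\ge\log n$ there is a family $\mathcal Z$ of $2^{O(t)}$ subsets of $U$, including $\emptyset$, with the following property. For every interval $I\subseteq U$ and all $W'\subseteq W\subseteq I$ with $|W|\le t$, some $Z\in\mathcal Z$ satisfies $Z\subseteq I$ and $Z\cap W=W'$.*

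**Theorem 3.** *For every integer $d$ with $1\le d\le\sqrt n$, the class $\mathcal N_{n,k}$ has a local translation with*
$$N\le(nk)^{O(d)}\qquad\text{and}\qquad C=O\!\left(\frac{n^{3/2}}{d\sqrt{\log n}}+n\log(nk)\right).$$

Theorems 2 and 3 together determine the trade-off.

**Theorem 4.** *For every $\alpha\ge0$ there is a constant $\eta$ such that the following holds for every $\varepsilon>0$. If $k\le n^\alpha$ and $n^\eta\le M\le2^{n^{1/2-\varepsilon}}$, then the least number of claims in a local translation of $\mathcal N_{n,k}$ with at most $M$ arguments is*
$$\Theta\!\left(\frac{n^{3/2}\sqrt{\log n}}{\log M}\right),$$
*with constants depending only on $\alpha$ and $\varepsilon$. In particular, it is $\Theta(n^{3/2}/\sqrt{\log n})$ when $M=n^{\eta'}$ for a fixed $\eta'\ge\eta$.*

Well-formed CAFs and atomic programs are interchangeable by Proposition 1. Theorem 4 thus also gives the number of atoms needed to eliminate positive bodies with at most $M$ rules, when refinements must be mapped to refinements.

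## 6 Discussion

We have shown that both identities of Proposition 1 extend to normal programs over a fixed finite vocabulary, provided that hidden claims are allowed. The economy of the atomic case is lost. A linear number of arguments forces quadratically many claims. If refinements add only attacks, then almost $n^{3/2}$ claims are needed at any polynomial size. This gives a quantitative reason for the suggestion in [3] to add support to the target formalism.

The closest earlier work on removing positive bodies is that of Janhunen. He proved that there is no faithful translation from normal to atomic programs that is modular, in his sense, for program union [11]. He also gave a non-modular translation with logarithmic overhead, based on level numberings [10]. Neither result concerns refinement, and Theorem 2 shows that a logarithmic overhead in the number of atoms is impossible for local translations of polynomial size. Condition 2 of Definition 1 is the analogue of modularity for translations between AFs [6]. Strass [17] compares the static expressiveness of LPs and argumentation formalisms.

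Our proofs borrow ideas from elsewhere. Counting short certificates, as in Theorem 1, is a standard method for bit-probe lower bounds [2]. A witness can be viewed as a nondeterministic data structure [18] for comparisons, in which the two probes go to memories of very different sizes. Recovering a colour from the maximum over its predecessors, as in Lemma 3, is inspired by Stanley's transfer map [16].

Two questions remain open. We do not know whether the bound $\Omega(n^{3/2})$ for Dung-style AFs is attained. Also, our translations may have several stable sets per answer set, and we have not determined the cost of requiring exactly one.

## A Omitted Proofs

We use the fact that, for $1\le t\le m$, a set of size $m$ has at most $(em/t)^t$ subsets of size at most $t$.

### Proof of Lemma 1

If $P$ absorbs $Q$, then $\tau(P)=\tau(P)\cup\tau(Q)$. Item 1 follows, because $\tau(P)$ has no attack in $X\times Y$.

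For item 2, suppose that $\tau(Q)$ has neither a new argument nor an attack in $X\times Y$. In $\tau(P)\cup\tau(Q)$, the arguments in $Y$ are still not attacked by $X$. Every argument whose claim lies outside $X$ is still attacked by $X$. Thus $X\in stb(\tau(P\sqcup Q))$, and so $U\in AS(P\sqcup Q)$. ∎

### Proof of Theorem 1

Take a linear order $\prec$ on $U$ and a function $f:U\to[k]$. Let $P$ contain the rules $(a,f(a)):a\gets\{b\mid b\prec a\}$, and the rules $(a,i):a\gets U$ for all $i\ne f(a)$. Then $U\in AS(P)$. Fix a witness $(X,Y)$.

Write $E_{a,i,b}=\{(a,i):a\gets b\}$. The program $P$ absorbs $E_{a,i,b}$ unless $i=f(a)$ and $a\preceq b$.

Let $a^+$ be the successor of $a$ in $\prec$, with $a^+=a$ for the last atom. In $P\sqcup E_{a,f(a),a^+}$, every rule for $a$ requires $a^+$, and every rule for $a^+$ requires $a$. Hence $U$ is not an answer set. By Lemma 1(2), for each $a$ we can do one of the following:

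- choose an argument of $\tau(E_{a,f(a),a^+})$ outside $\tau(P)$, and put it into a set $A'$;
- choose an attack $(c,y)\in X\times Y$ of $\tau(E_{a,f(a),a^+})$, and put $c$ into $X'$ and $y$ into $Y'$.

Then $A'\cap Y'=\emptyset$, $|A'\cup Y'|\le n$ and $|X'|\le n$.

Consider the triples $(a,i,b)$ for which $\tau(E_{a,i,b})$ has an argument in $A'$ or an attack in $X'\times Y'$. They include every $(a,f(a),a^+)$. By Lemma 1(1), all of them satisfy $i=f(a)$ and $a\preceq b$. Hence $(A',X',Y')$ determines $f$ and $\prec$, and
$$(kn/e)^n\le k^n\,n!\le 2^n(eN/n)^n(eC/n)^n.$$
This gives $NC\ge kn^3/(2e^3)\ge kn^3/41$. ∎

### Proof of Proposition 2

*Conventions.* Here and in Theorem 3 we construct an atomic program $T(P)$ and set $\tau(P)=\mathcal F_{T(P)}$. The identifier of a rule of $T(P)$ consists of its kind and its listed parameters, where a rule of $P$ is referred to by its identifier.

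Each rule and each body literal of $T(P)$ will either be always present, or be present iff $P$ contains at least one member of a fixed set of identifiers or body-literal occurrences. Therefore $T(P\sqcup Q)=T(P)\sqcup T(Q)$. By Proposition 1, it remains to check that the answer sets of $T(P)$ project onto those of $P$.

We use three devices.

- To *forbid* a set $B$ of negative literals, add $\bot\gets B,\mathtt{not}\,\bot$, where $\bot$ is a new atom.
- A *test* is a new atom $o$ for which $\mathtt{not}\,o$ is forbidden. Some rule for $o$ must then have a true body.
- A *register* $v$ holds an element of a finite set in binary. Each bit is chosen by rules $x\gets\mathtt{not}\,x'$ and $x'\gets\mathtt{not}\,x$, and unused codes are forbidden. The condition $[v=i]$ is a set of negative literals.

For a rule $r$ of $P$, let
$$\langle r\rangle=\{\mathtt{not}\,b\mid b\in neg(r)\}\cup\{\mathtt{not}\,\bar b\mid b\in pos(r)\}.$$
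Every construction contains $\bar a\gets\mathtt{not}\,a$ for $a\in U$, and $head(r)\gets\langle r\rangle$ for $r\in P$. These rules select a supported model $S$ of $P$, and $\langle r\rangle$ holds iff the body of $r$ is true in $S$.

*Item 1.* Add facts $g_{a,a}$ and rules $g_{b,a}\gets\mathtt{not}\,g_{a,b}$ for $a\ne b$. Read $\mathtt{not}\,g_{b,a}$ as "$b$ precedes $a$". Forbid all directed triangles, so that these rules select a linear order.

For each $a$, add a test $o_a$ with the rule $o_a\gets\mathtt{not}\,a$. For each $r\in P$ with head $a$, add
$$o_a\gets\langle r\rangle,\ \{\mathtt{not}\,g_{b,a}\mid b\in pos(r)\}.$$
The tests express the characterization of answer sets from Section 2. The translation is local, with $O(n^2)$ atoms and at most $2kn+O(n^3)$ rules.

*Item 2.* Instead, add registers $p(a)\in[n]$ and $sel(a)\in\{0,\dots,k\}$ for $a\in U$. Forbid $[p(a)=j],[p(b)=j]$ for all $j$ and $a\ne b$, so that $p$ is a bijection. Add tests $o_a$ with the rules
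$$o_a\gets[sel(a)=0],\ \mathtt{not}\,a\qquad\text{and}\qquad o_a\gets[sel(a)=i],\ \langle r\rangle,$$
the second for each rule $r\in P$ with identifier $(a,i)$. Call the program built so far $Base(P)$. Its identifiers depend only on those of $P$.

A *violation* is a pair $(a,b)$ such that $sel(a)>0$, the atom $b$ is a positive atom of rule $(a,sel(a))$, and $p(b)\ge p(a)$. By the characterization of answer sets:

$(*)$ $S\in AS(P)$ iff $S$ is the projection of an answer set of $Base(P)$ that has no violation.

To exclude violations, forbid $[sel(a)=i],[p(a)=j],[p(b)=j']$ whenever $j\le j'$ and $b$ is a positive atom of rule $(a,i)$ in $P$. In total there are $O(n\log(nk))$ atoms and $O(kn^4)$ rules. ∎

### Proof of Lemma 2

If $b\prec a$, then $P_\prec$ absorbs $P_{\{(b,a)\}}$, and Lemma 1(1) gives $(a,b)\notin G(X,Y)$.

If $a\prec b$, then ${\prec}\cup\{(b,a)\}$ has a cycle, so $U\notin AS(P_\prec\sqcup P_{\{(b,a)\}})$. By locality, $\tau(P_{\{(b,a)\}})$ has no argument outside $\tau(P_\prec)$. Lemma 1(2) gives $(a,b)\in G(X,Y)$. ∎

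### Proof of Lemma 3

Put $r=\lceil n/8\rceil$, $h=\lceil r/w\rceil$ and $m=hw\ge r$. Note that $C/(nq)\le2^{-23}$. By Lemma 2, if $X'\subseteq X_\chi$ and $Y'\subseteq Y_\chi$, then $G(X',Y')$ is acyclic and each of its pairs $(a,b)$ satisfies $\chi(a)\le\chi(b)$.

We define three types of colourings, and show that each type contains at most a quarter of the $q^n$ colourings.

*Types 1 and 2.* A colouring has type 1 if there are $X'\subseteq X_\chi$, $Y'\subseteq Y_\chi$ and $H\subseteq U$ with
$$|X'|\le r,\qquad |Y'|\le\lceil r/L\rceil,\qquad |H|=r,$$
such that every atom of $H$ is the target of a flat pair in $G(X',Y')$. For $b\in H$ we then have
$$\chi(b)=\max\{\chi(a)\mid(a,b)\in G(X',Y')\}.$$
By induction along a topological order, $\chi$ is determined by $X'$, $Y'$, $H$ and the colours outside $H$. The numbers of choices are at most:

- $(eC/r)^r\le(32C/n)^r$ for $X'$;
- $N^{\lceil r/L\rceil}\le2^{r+L}\le4^r$ for the nonempty set $Y'$, since $L\le r$;
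- $2^n\le2^{8r}$ for $H$;
- $q^{n-r}$ for the remaining colours.

The fraction of colourings of type 1 is thus at most $(2^{15}C/(nq))^r\le1/4$.

Type 2 is defined with sources in place of targets. The same count applies, using minima over successors.

*Type 3.* A colouring has type 3 if there are a set $X'\subseteq X_\chi$ with $|X'|\le m$, arguments $y_1,\dots,y_h\in Y_\chi$ (not necessarily distinct), and sets $M_i\subseteq G(X',y_i)$ of $w$ pairs each, satisfying the conditions below. We write $B^-$ and $B^+$ for the sets of all sources and all targets of these pairs.

(a) The $m$ pairs have $2m$ distinct endpoints.

(b) For each $i$, all endpoints of $M_i$ have the same colour.

(c) For each $i$, the flat pairs in $G(X',y_i)\cap(B^-\times B^+)$ have fewer than $L$ distinct targets.

We may assume $2m\le n$, since otherwise this type is empty. Fix $X'$, $y_1,\dots,y_h$, $B^-$ and $B^+$. They determine the bipartite graph
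$$\Gamma=G(X',\{y_1,\dots,y_h\})\cap(B^-\times B^+),$$
and hence the union $\Gamma^*$ of all perfect matchings of $\Gamma$.

Let $\chi$ have type 3 with these data. Then $\bigcup_iM_i$ is a perfect matching of flat pairs, so
$$\sum_{a\in B^-}\chi(a)=\sum_{b\in B^+}\chi(b).$$
No pair of $\Gamma$ decreases the colour. It follows that *every* perfect matching of $\Gamma$ consists of flat pairs.

By (c), the set $\Gamma^*\cap G(X',y_i)$ therefore has fewer than $L$ targets. This set is determined by the fixed data, and it contains $M_i$. So there are at most $2^L$ possibilities for the set of targets of $M_i$.

These $h$ target sets and their $h$ colours determine $\chi$ on $B^+$. Any perfect matching of $\Gamma$ then determines $\chi$ on $B^-$. The number of colourings of type 3 is therefore at most
$$\underbrace{(32C/n)^m}_{X'}\cdot\underbrace{2^{Lh}}_{y_1,\dots,y_h}\cdot\underbrace{4^n}_{B^-,\,B^+}\cdot\underbrace{(2^Lq)^h}_{\text{targets, colours}}\cdot\ q^{n-2m}.$$
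We have $4^n\le2^{16m}$. The choice of $w$ gives $4^Lq\le q^w$, and so $(4^Lq)^h\le q^m$. The fraction of colourings of type 3 is thus at most $(2^{21}C/(nq))^m\le1/4$.

*Choosing $V'$.* Fix a colouring $\chi$ of none of the three types. Start with $H=\emptyset$. As long as there is a $y\in Y_\chi$ such that the flat pairs in $G(X_\chi,y)$ have at least $L$ targets outside $H$, add $L$ of these targets to $H$. Record $y$, and for each new target record one claim $c\in X_\chi$ such that $G(c,y)$ contains a flat pair with that target.

If $H$ reached size $r$, then shortening the last step would show that $\chi$ has type 1. Hence the process stops with $|H|<r$. The same process for sources stops with a set $H'$ of size less than $r$.

Let $V=U\setminus(H\cup H')$. For $y\in Y_\chi$, let $\Gamma_y$ be the set of flat pairs of $G(X_\chi,y)$ inside $V$. Each $\Gamma_y$ has fewer than $L$ sources and fewer than $L$ targets.

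A *bundle* is a set of $w$ pairs from a single $\Gamma_y$ with $2w$ distinct endpoints, all of one colour. Take a maximal family of bundles with pairwise disjoint sets of endpoints. Any $h$ of these bundles, with one claim chosen for each pair, would show that $\chi$ has type 3. Here (c) holds because all endpoints lie in $V$. So the family contains at most $(h-1)w\le r-1$ pairs.

Remove their endpoints from $V$ to obtain $V'$. Then $|V'|\ge n-4(r-1)\ge n/2$, and there is no bundle inside $V'$.

*Counting pairs.* Fix $y\in Y_\chi$ and a colour $t$. Let $v_t$ be the number of endpoints of $\Gamma_y$ of colour $t$. Among the pairs of $\Gamma_y$ of colour $t$ inside $V'$, a maximal matching has fewer than $w$ pairs. Its endpoints meet all of these pairs, so there are at most $2wv_t$ of them. Since $\sum_tv_t<2L$, summing over colours gives at most $4wL$. ∎

### Proof of Theorem 2

Let $\lambda=\log(2C/n)$. We have $1\le\lambda\le\min\{L,\log q\}$ and $q\le2^{24}C/n$. Also $C\ge n\sqrt\lambda$, because $x^2\ge1+\log x$ for $x\ge1$.

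If $L>\lceil n/8\rceil$, then $CL\ge n^2\sqrt\lambda/8$, and we are done.

If $q>n/4$, then $C>2^{-26}n^2$. Together with $C\ge n$, this gives $C\ge2^{-13}n^{3/2}$. Since $L\ge\sqrt\lambda$, we are again done.

Otherwise, take $\chi$ and $V'$ from Lemma 3, and let $v=|V'|\ge n/2\ge2q$. By convexity, the number of flat pairs inside $V'$ is at least
$$\frac v2\left(\frac vq-1\right)\ge\frac{v^2}{4q}\ge\frac{n^2}{16q}.$$
By Lemma 2, each of them lies in $G(X_\chi,y)$ for one of the at most $C$ arguments $y\in Y_\chi$. Moreover, $w\le2L/\lambda+2\le4L/\lambda$. Hence
$$\frac{n^3}{2^{28}C}\le\frac{n^2}{16q}\le4wLC\le\frac{16L^2C}{\lambda}.$$
This gives $C^2L^2\ge2^{-32}n^3\lambda$. ∎

### Proof of Lemma 4

There are at most $(2n+1)^t$ pairs $(W,W')$ with $W'\subseteq W\subseteq U$ and $|W|\le t$. A uniformly random $Z\subseteq U$ satisfies $Z\cap W=W'$ with probability at least $2^{-t}$. By the union bound, some family of at most $\lceil2^t\,t\ln(2n+1)\rceil+1$ sets serves all pairs. Intersect each of its members with each of the at most $n^2$ intervals, and add $\emptyset$. ∎

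### Proof of Theorem 3

We use the conventions and the program $Base(P)$ from the proof of Proposition 2. By $(*)$, it suffices to exclude violations by rules whose identifiers do not depend on $P$.

Let $\ell=\lceil\log n\rceil$ and $s=\lceil\sqrt{n/\ell}\,\rceil$. Take $\mathcal Z$ from Lemma 4 with $t=d\ell$. Group the positions $1,\dots,n$ consecutively at three scales:

- a *cell* consists of $d$ positions;
- a *segment* consists of $s$ cells;
- a *block* consists of $\ell$ segments.

The last group at each scale may be shorter. An atom $b$ *lies in* the groups that contain $p(b)$.

*Auxiliary rules.* Add a fact $\top$. For each atom $b$, block $\beta$ and position $j\in\beta$, add $in_{b,\beta}\gets[p(b)=j]$. Add a register $u(b)\in[s]$ for each atom $b$. Add a register $z(\sigma,x)\in\mathcal Z$ for each segment $\sigma$ and each $x\in[s]$. We enforce:

$(**)$ If $b$ lies in the block of $\sigma$, in a segment after $\sigma$, then $b\in z(\sigma,u(b))$.

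To do so, forbid $[p(b)=j],[u(b)=x],[z(\sigma,x)=Z]$ for every position $j$ in such a segment, every $x\in[s]$, and every $Z\in\mathcal Z$ with $b\notin Z$.

*Descriptions.* A *description* $\delta$ of a cell $\kappa$ assigns to each $j\in\kappa$ an atom $a_j$ and a number $i_j\in\{0,\dots,k\}$. Let $\langle\delta\rangle$ consist of $[p(a_j)=j]$ and $[sel(a_j)=i_j]$ for all $j\in\kappa$. In an answer set of $Base(P)$, exactly one description of each cell holds.

Let $need(\delta,j)$ be the positive body of rule $(a_j,i_j)$ in $P$, or $\emptyset$ if there is no such rule. Let $need(\delta)=\bigcup_{j\in\kappa}need(\delta,j)$.

*Tests.* For each cell $\kappa$, with segment $\sigma$ and block $\beta$, add the following.

1. A *near test* for each cell $\kappa'$ of $\sigma$. It has one rule for each description $\delta$ of $\kappa$ and each description $\delta'$ of $\kappa'$, with body $\langle\delta\rangle,\langle\delta'\rangle$. The body also contains $\mathtt{not}\,\top$ if there are $j\in\kappa$ and $j'\in\kappa'$ with $j\le j'$ such that $\delta'$ assigns to $j'$ an atom of $need(\delta,j)$.

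2. A *middle test* for each $x\in[s]$. It has one rule for each description $\delta$ of $\kappa$ and each $Z\in\mathcal Z$, with body
$$\langle\delta\rangle,\ [z(\sigma,x)=Z],\ \{\mathtt{not}\,in_{b,\beta}\mid b\in need(\delta)\cap Z\}.$$

3. One *far test*. It has one rule for each description $\delta$ of $\kappa$, with body
$$\langle\delta\rangle,\ \{\mathtt{not}\,in_{b,\beta'}\mid b\in need(\delta),\ \beta'\text{ a block after }\beta\}.$$

Only the bodies of these rules depend on $P$, and they do so in the way required by the conventions. So the construction turns updates into unions and is local. In each test, exactly one rule matches the values of the registers, and the test succeeds iff the remaining literals of that rule are true.

*A violation makes a test fail.* Let $(a,b)$ be a violation, with $a$ lying in $\kappa\subseteq\sigma\subseteq\beta$. Since $p(b)\ge p(a)$, there are three cases.

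- If $b$ lies in $\sigma$, then the near test for $\kappa$ and the cell of $b$ fails.
- If $b$ lies in a later segment of $\beta$, then by $(**)$ the middle test for $\kappa$ and $u(b)$ fails.
- If $b$ lies in a later block, then the far test for $\kappa$ fails.

*Without violations all tests can succeed.* Take an answer set of $Base(P)$ with no violation. We choose values for the new registers block by block.

At most $sd\ell$ atoms lie in a block $\beta$. List them in their natural order, and cut the list into consecutive runs $W_1,\dots,W_s$ of at most $d\ell$ atoms each. Put $u(b)=x$ for $b\in W_x$.

Let $\sigma$ be a segment of $\beta$. If $W_x$ is empty, put $z(\sigma,x)=\emptyset$. Otherwise, let $I_x$ be the smallest interval of $U$ containing $W_x$. It contains no other atom that lies in $\beta$. By Lemma 4, choose $z(\sigma,x)\subseteq I_x$ so that its intersection with $W_x$ consists of the atoms of $W_x$ lying in segments after $\sigma$.

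Then $(**)$ holds. Moreover, every atom of $z(\sigma,x)$ that lies in $\beta$ lies in a segment after $\sigma$.

Now let $\delta$ be the true description of a cell of $\sigma$. As there is no violation, no atom of $need(\delta)$ lies in a segment after $\sigma$. Thus the middle and far tests succeed. The matching rule of a near test does not contain $\mathtt{not}\,\top$, since that literal would exhibit a violation. So the near tests succeed as well.

*Size.* We count the atoms of $T(P)$, using $\sqrt{n/\ell}\le s\le2\sqrt{n/\ell}$.

- $Base(P)$ and the registers $u(b)$ use $O(n\log(nk))$ atoms.
- There are $O(sn/d)=O(n^{3/2}/(d\sqrt\ell))$ near, middle and far tests.
- There are $n\lceil n/(ds\ell)\rceil\le n^{3/2}/(d\sqrt\ell)+n$ atoms $in_{b,\beta}$.
- The registers $z(\sigma,x)$ use $\lceil n/(ds)\rceil\cdot s\cdot O(d\ell)=O(n\ell)$ atoms, since $ds\le2n$.

This gives the bound on $C$. A cell has at most $(n(k+1))^d$ descriptions, and $|\mathcal Z|=n^{O(d)}$. Hence there are $(nk)^{O(d)}$ rules. ∎

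### Proof of Theorem 4

Choose $\eta\ge1$ such that the translation of Theorem 3 has at most $n^{\eta d}$ arguments whenever $k\le n^\alpha$. Put $d=\lfloor\log M/(\eta\log n)\rfloor$. Then $1\le d\le\sqrt n$. The translation has at most $M$ arguments and
$$O\!\left(\frac{n^{3/2}\sqrt{\log n}}{\log M}+n\log n\right)$$
claims. The first term dominates, because $\log M\le n^{1/2-\varepsilon}$.

Conversely, take any local translation with $N\le M$. Theorem 2 and $\log(2C/n)\ge1$ give $C=\Omega(n^{1+\varepsilon})$. Hence $\log(2C/n)=\Omega(\log n)$, with a constant depending on $\varepsilon$. Applying Theorem 2 again gives $C=\Omega(n^{3/2}\sqrt{\log n}/\log M)$. ∎
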